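# Hardness of Minimizing DNF Expressions with Bounded Overlap

Claude

*Autonomous unpublished manuscript*

**Abstract**

A DNF formula has *overlap* $t$ if no input satisfies more than $t$ of its terms, and it is *disjoint* if $t=1$. We ask how well the smallest such formula can be approximated from a truth table of length $N=2^d$. With no bound on the overlap, the greedy algorithm achieves the factor $O(\log N)$. We show that there is an absolute constant $\gamma>0$ such that, for every fixed $t\ge1$, the factor $N^\gamma$ is NP-hard to achieve. Since the factor $N$ is trivial, this determines the approximability up to the constant in the exponent.

The same hardness holds for partitioning the hypercube into the fewest monochromatic subcubes. We also show that unambiguous certificate complexity is NP-hard to approximate within some constant factor. All functions are total, the reductions are deterministic, and the PCP Theorem is not used.

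## 1 Introduction

In the problem TT-MINDNF we are given the truth table of $f:\{0,1\}^d\to\{0,1\}$, of length $N=2^d$, and must cover $f^{-1}(1)$ with the fewest terms. Greedy set cover comes within a factor $O(d)$. Feldman [Fel06] and Allender *et al.* [AHM+06] proved hardness within a small power of $d$. Khot and Saket [KS08] raised this to $d^{1-\varepsilon}$, assuming that NP has no quasi-polynomial time algorithms.

The small covers in the reduction of [KS08] have a property that the problem does not ask for. That reduction starts from a constraint system with constantly many layers. The intended cover takes one term for each vertex outside a small exceptional set, and the terms of distinct vertices in a layer are disjoint. So, apart from the exceptional terms, every point is covered a constant number of times. The greedy algorithm promises nothing of the kind. *If a function has a small DNF of bounded overlap, can we find one that is nearly as small?*

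Formulas of bounded overlap appear in learning theory as satisfy-$t$ DNFs [ABK+98]. Disjoint DNFs are called disjoint sums of products in logic synthesis and unambiguous DNFs in query complexity. The closest earlier work on minimizing them is by Bernasconi, Ciriani, Luccio and Pagli [BCLP12]. They prove that exact minimization is NP-complete for *partial* functions, when the don't-care points may be covered any number of times. They do not prove hardness for total functions, and we know of no earlier inapproximability result for the problem.

One might expect a logarithmic approximation here too, since partitions into subcubes lie between two tractable models. Covers can be approximated within $O(\log N)$. Decision trees, which are special partitions, can be minimized exactly in time $\mathrm{poly}(N)$ [GLR99]. For partitions into bicliques, polynomial hardness factors are known [CHHK14], but there the covering problem is equally hard. For subcubes, a factor larger than $O(\log N)$ has to come from disjointness itself.

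We show that every constant bound on the overlap makes the problem NP-hard to approximate within $N^{\Omega(1)}$. This is exponentially larger than any hardness factor possible for TT-MINDNF. Our reduction also applies to subcube partition complexity [FKW02, KRS15]. In contrast, decision tree depth, certificate complexity and block sensitivity are all computable in time $\mathrm{poly}(N)$ [Aar03].

## 2 Overview of the Reductions

### 2.1 Minimizing DNF formulas of bounded overlap

Let $\mathrm{dnf}_t(f)$ be the least number of terms in a DNF for $f$ of overlap $t$.

**Theorem 1** *There is an absolute constant $\gamma>0$ such that, for every fixed integer $t\ge1$, it is NP-hard to approximate $\mathrm{dnf}_t(f)$ within factor $2^{\gamma d}$, given the truth table of $f:\{0,1\}^d\to\{0,1\}$.*

Listing the points of $f^{-1}(1)$ achieves the factor $2^d$. Our $\gamma$ is very small, and we have not tried to optimize it.

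**Overview of Reduction:** We encode an instance of 1-IN-3-SAT as a subset $X$ of a ten-dimensional grid. The set can be partitioned into axis-parallel lines exactly when the instance is satisfiable. We then replace each grid coordinate by a linear hash of a block of $m=O(\log n)$ variables. A line becomes a family of subcubes of dimension $m$.

The difficulty is that a DNF need not treat the preimages of a line alike. It may cut them into many pieces and keep different pieces in different places. Averaging over preimages gives only a fractional partition of $X$, and such a partition always exists.

We therefore associate a real polynomial with each line, approximating the indicator of the pieces kept. In a small DNF nearly all points lie in large pieces, so this indicator has low degree in the line's own block. Disjointness carries this property from line to line, until it holds approximately in all ten blocks. The polynomials extend canonically to the whole hypercube, where we can evaluate all of them *at one common point*. An extrapolation inequality shows that their values at a random point are close to 0 or 1. Rounding them gives a satisfying assignment.

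For $t\ge2$ we add terms that every small DNF must use. They consume $t-1$ units of the allowed overlap.

### 2.2 Partitioning the hypercube into subcubes

A *subcube partition* for $f$ is a partition of all of $\{0,1\}^d$ into subcubes on which $f$ is constant. The *width* of a partition or a DNF is the largest number of variables fixed by one of its subcubes. The least width of a subcube partition is the subcube partition complexity of $f$. The least width of a disjoint DNF is its unambiguous 1-certificate complexity.

**Theorem 2** *Given the truth table of $f$, it is NP-hard to approximate the least number of parts in a subcube partition for $f$ within factor $2^{\gamma d}$. It is NP-hard to approximate either of the two width measures within factor $1+\gamma$.*

The construction also shows, unconditionally, that the linear programming relaxation of $\mathrm{dnf}_1$ has an integrality gap of $N^{\Omega(1)}$.

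**Theorem 3** *For infinitely many $d$ there is a function $f$ on $d$ variables such that $3f$ is a sum of at most $3\cdot2^{0.9d}$ terms, while $\mathrm{dnf}_1(f)>2^{(0.9+\gamma)d}$.*

**Organization of the paper.** Section 3 fixes the parameters and states the gap versions of Theorem 1. Section 4 treats disjoint DNFs. Appendix A treats larger overlap, Appendix B derives Theorems 2 and 3, and Appendix C proves the extrapolation inequality.

## 3 Preliminaries

We identify a term with its subcube. An *implicant* of $f$ is a subcube contained in $f^{-1}(1)$. We write $\chi_S(z)=(-1)^{\sum_{i\in S}z_i}$, and *degree* means degree as a real multilinear polynomial.

**Definition 1** *An instance $\Phi$ of* 1-IN-3-SAT *is a list of clauses, each an ordered triple of distinct variables. It is satisfiable if some assignment makes exactly one variable of every clause true.*

This problem is NP-complete [Sch78, GJ79]. By adding the cyclic shifts of all clauses, we assume that every variable occurs in each of the three positions.

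**Parameters.** Let $\rho=1/\cosh(1/250)<1$. Fix an integer $\Lambda>4000$ with

$$8\,(e\Lambda/50)^{500}\,\rho^{\Lambda/4-500}\le1. \tag{1}$$

For example, $\Lambda=10^{10}$ works. Let $k\ge8$ be such that $\Phi$ has at most $2^{k-1}$ variables and at most $2^{k-1}$ clauses. Put

$$m=\Lambda k,\qquad D=25k,\qquad \eta=2^{-10k},\qquad \gamma=\frac1{29\Lambda}.$$

Taking $k=O(\log|\Phi|)$ in the next two theorems gives Theorem 1. They are proved in Section 4 and Appendix A respectively.

**Theorem 4** *In time $2^{O(k)}$ one can compute the truth table of a function $f$ on $10m$ variables with the following properties.*

*YES Case. If $\Phi$ is satisfiable, then $f^{-1}(1)$ has a partition into subcubes of dimension $m$. In particular $\mathrm{dnf}_1(f)\le2^{9m}$.*

*NO Case. Otherwise, $\mathrm{dnf}_1(f)>2^{9m+k}$.*

**Theorem 5** *Fix $t\ge2$, and let $k$ be a sufficiently large multiple of $16^{t-1}$. In time $2^{O(k)}$ one can compute the truth table of a function $F$ on $d\le29m$ variables with the following properties.*

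*YES Case. If $\Phi$ is satisfiable, then $\mathrm{dnf}_t(F)\le t\,2^{d-4m}$.*

*NO Case. Otherwise, $\mathrm{dnf}_t(F)>2^k\cdot t\,2^{d-4m}$.*

We use two standard tools.

**A linear code.** In time $2^{O(m)}$ we can find a $k\times m$ matrix $H$ over $\mathbb F_2$ whose first row is all ones, such that every nonempty sum of rows has weight at least $m/4$. Starting from the first row, repeatedly add a vector at distance at least $m/4$ from the current span. One exists because a Hamming ball of radius $m/4$ has at most $2^{0.82m}$ points.

**Chebyshev's extremal inequality** [Riv90]. Let $\varphi$ be a real univariate polynomial of degree at most $n$, and let $\theta>0$. If $|\varphi(\tau)|\le B$ for all $|\tau|\le1/\cosh\theta$, then $|\varphi(1)|\le B\cosh(n\theta)$.

## 4 Reduction from 1-IN-3-SAT to Disjoint DNF Minimization

**Grid:** Let $\Gamma=\mathbb F_2^k\times\mathbb F_2^k\times\mathbb F_2^8$, with points $(a,b,y)$. We view it as a grid with ten coordinates: the two *addresses* $a,b$ and the eight bits of $y$. A *line* is obtained by fixing nine coordinates and letting the remaining one, its *direction*, take all its values.

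An address is *blank* if its first bit is 1. Fix a map from the non-blank values of $a$ onto the variables of $\Phi$, and a map from the non-blank values of $b$ onto the clauses. We say that an address *names* its image.

The bits of $y$ are indexed by five *ports* $\alpha,\bar\alpha,\beta_1,\beta_2,\beta_3$ and three *hubs* $o_1,o_2,o_3$. Let $e_q\in\mathbb F_2^8$ denote the unit vector with index $q$. For a set $Q$ of ports and a hub $o$, define the *star*

$$\mathrm{St}(Q,o)=\{e_o\}\cup\{e_q,\ e_q+e_o : q\in Q\}.$$

It joins each port $e_q$ to the hub $e_o$ through the *midpoint* $e_q+e_o$.

**Points:** Let $X=\{(a,b,y):y\in Y_{a,b}\}$, where $Y_{a,b}$ is defined as follows.

1. If $a$ and $b$ are both blank, then $Y_{a,b}=\emptyset$.
2. If only $b$ is blank, then $Y_{a,b}=\mathrm{St}(\{\alpha,\bar\alpha\},o_3)$.
3. If only $a$ is blank, then $Y_{a,b}=\mathrm{St}(\{\beta_1,\beta_2,\beta_3\},o_3)$.
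4. If $a$ names a variable that is not in the clause named by $b$, then
$$Y_{a,b}=\mathrm{St}(\{\alpha,\bar\alpha\},o_1)\cup\mathrm{St}(\{\beta_1,\beta_2,\beta_3\},o_2).$$
5. If $a$ names the $i$th variable of the clause named by $b$, then $Y_{a,b}$ is as in case 4 with $\alpha$ and $\beta_i$ exchanged.

**Variables:** There is a block $z^j\in\{0,1\}^m$ for each of the ten coordinates $j$. Let $h_j(z^j)=Hz^j$ for the two addresses, and let $h_j(z^j)$ be the parity of $z^j$ for the other eight coordinates. Together these form a surjective linear map $h:\{0,1\}^{10m}\to\Gamma$. Define

$$f(z)=1\iff h(z)\in X.$$

Cases 4 and 5 account for a quarter of the pairs $(a,b)$, and in them $|Y_{a,b}|=12$. Hence

$$|f^{-1}(1)|\ge2^{10m-7}. \tag{2}$$

**The lines of $X$:** Each $Y_{a,b}$ induces a forest in the 8-dimensional hypercube, and the components of this forest are its stars. The lines of $X$ in the eight bit directions are the edges of these forests.

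A line in an address direction passes through both blank and non-blank addresses. Comparing the five cases, the only such lines in $X$ are

$$A_a=(a,*,e_\alpha),\qquad \bar A_a=(a,*,e_{\bar\alpha}),\qquad B_{b,i}=(*,b,e_{\beta_i}),$$

for non-blank $a$ and $b$. We call these the *address lines*. Each port lies on exactly two lines of $X$, namely an address line and an edge. Each midpoint lies on exactly two lines, and the hub of $\mathrm{St}(Q,o)$ lies on exactly $|Q|$.

**Lemma 6** *Let $P$ be an implicant of $f$ of positive dimension. Then all its free variables lie in one block $j$, and $h(P)$ is contained in a unique line of $X$, which has direction $j$.*

**Proof:** Suppose $P$ has a free variable in the block of $a$. Flipping it switches $a$ between blank and non-blank, since the first row of $H$ is all ones. So every $(a,b,y)\in h(P)$ has $b$ non-blank and $y\in\{e_{\beta_1},e_{\beta_2},e_{\beta_3}\}$. A flip in any other block would violate this. Thus all other blocks are fixed, and $h(P)$ lies in some $B_{b,i}$. The block of $b$ is handled in the same way.

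Otherwise $a$ and $b$ are constant on $P$. Free variables in two different blocks would then give a 4-cycle in the forest $Y_{a,b}$. So $h(P)$ is a single edge. In all cases $h(P)$ has at least two points, so the line is unique. ■

We say that $P$ *lies over* this line. In particular, every implicant of $f$ has dimension at most $m$.

### 4.1 Analysis

#### 4.1.1 YES Case

Fix a satisfying assignment. For every non-blank $a$, select $A_a$ if the variable named by $a$ is true, and select $\bar A_a$ otherwise. For every non-blank $b$, select $B_{b,i}$, where $i$ is the position of the true variable in the clause named by $b$.

In every star, exactly one port is now covered. This is clear in cases 2, 3 and 4. In case 5, the two exchanged ports are either both covered or both uncovered.

In each star, select the edge from the hub to the midpoint of the covered port. Also select the edge from each remaining port to its midpoint. The selected lines partition $X$. The preimage of a line of direction $j$ is a disjoint union of subcubes in which exactly block $j$ is free. This gives the required partition of $f^{-1}(1)$.

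#### 4.1.2 NO Case

We prove a robust statement, which Appendix A also uses.

**Proposition 7** *Let $\mathcal C$ be a multiset of implicants of $f$, each of dimension at least $m-D$. Let $\nu(z)$ be the number of members of $\mathcal C$ that contain $z$. If*

$$\mathrm E_{z\in f^{-1}(1)}\big[(\nu(z)-1)^2\big]\le2^{2k-D},$$

*then $\Phi$ is satisfiable.*

To deduce the NO case of Theorem 4, suppose $f$ has a disjoint DNF with at most $2^{9m+k}$ terms. The terms of dimension less than $m-D$ cover at most $2^{10m+k-D}$ points. By (2), this is at most a $2^{k+7-D}\le2^{2k-D}$ fraction of $f^{-1}(1)$. So the remaining terms satisfy the hypothesis of the proposition. The rest of this section proves Proposition 7.

**Fibers.** For $x\in\Gamma$, let $\Omega_x=h^{-1}(x)=\prod_jh_j^{-1}(x_j)$. We write $\mathrm E_x$ and $\|\cdot\|_x$ for the mean and the $L^2$ norm under the uniform distribution on $\Omega_x$. Without a subscript, these refer to the whole hypercube $\{0,1\}^{10m}$.

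A character of block $j$ has mean zero on $h_j^{-1}(x_j)$ unless it belongs to the row space of $h_j$. The nonzero vectors of that space have weight at least $m/4$. This gives the following property.

> $(\ast)$ A polynomial in $z^j$ of degree less than $m/4$ has the same mean on every set $h_j^{-1}(x_j)$ as on $\{0,1\}^m$.

Let $\mathcal V$ be the span of the characters that involve at most $D$ variables from each block. Since $2D<m/4$, these characters are orthonormal on every $\Omega_x$. Hence $\|p\|_x=\|p\|$ for all $p\in\mathcal V$.

Let $\Pi_j$ be the orthogonal projection of $L^2(\Omega_x)$ onto the restrictions of functions of degree at most $D$ in block $j$. It acts on the $j$th factor of the product $\Omega_x$. So the ten projections commute, and their product $\Pi$ is the orthogonal projection onto the restriction of $\mathcal V$.

For a line $\ell$ of $X$, let $O_\ell$ be the sum of the indicator functions of the members of $\mathcal C$ that lie over $\ell$. On $\Omega_x$ we have $\nu=\sum_{\ell\ni x}O_\ell$. All fibers have the same size, and $|X|\le|\Gamma|=2^{2k+8}\le2^{3k}$. Since $2^{3k}\cdot 2^{2k-D}=\eta^2$, the hypothesis gives

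$$\Big\|\sum_{\ell\ni x}O_\ell-1\Big\|_x\le\eta\qquad\text{for every }x\in X. \tag{3}$$

**Lemma 8** *Let $\ell$ be a line of $X$ of direction $i$.*

*(a) There is one polynomial $p_\ell\in\mathcal V$ that agrees with $\Pi O_\ell$ on $\Omega_x$ for every $x\in\ell$.*

*(b) For each $j$, the number $\delta_j(\ell)=\|O_\ell-\Pi_jO_\ell\|_x$ is the same for all $x\in\ell$. Moreover $\delta_i(\ell)=0$.*

**Proof:** Each member of $\mathcal C$ over $\ell$ fixes at most $D$ variables of block $i$. So $O_\ell$ has degree at most $D$ in that block, and $\delta_i(\ell)=0$.

The points of $\ell$ differ only in coordinate $i$. For $\chi_S\in\mathcal V$, the product $O_\ell\chi_S$ has degree at most $2D$ in block $i$. By $(\ast)$, the coefficient $\mathrm E_x[O_\ell\chi_S]$ does not depend on $x\in\ell$. This proves (a).

For $j\ne i$ we have

$$\|O_\ell-\Pi_jO_\ell\|_x^2=\mathrm E_x[O_\ell^2]-\sum_S\mathrm E_{z^{-j}}\Big[\big(\mathrm E_{z^j}[O_\ell\chi_S]\big)^2\Big].$$

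Here $S$ ranges over the sets of at most $D$ variables of block $j$, and $z^{-j}$ denotes the other nine blocks. Each block is uniform on its factor of $\Omega_x$. Both $O_\ell^2$ and the squared inner means have degree at most $2D$ in block $i$. So $(\ast)$ proves (b). ■

The next lemma shows that $O_{A_a}$ is close to low degree in every block, including the nine blocks that its terms fix completely.

**Lemma 9** *For every non-blank $a$ and every $x\in A_a$, we have $\|O_{A_a}-p_{A_a}\|_x\le100\eta$.*

**Proof:** Call two lines $\ell,\ell'$ *linked* if they meet at a point that lies on no other line of $X$. Consider (3) at that point. The operator $I-\Pi_j$ is a contraction and annihilates constants. Applying it gives

$$|\delta_j(\ell)-\delta_j(\ell')|\le\eta\qquad\text{for all }j.$$

We claim that a line of each of the ten directions can be reached from $A_a$ by at most ten links. In a star with two ports $q,q'$ and hub $o$, five links lead from the address line through $q$ to the address line through $q'$. They pass through edges of directions $o,q,q',o$.

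- The line $A_a$ itself has the direction of the address $b$.
- Take $b$ blank. Five links lead from $A_a$ to $\bar A_a$, through the directions $o_3,\alpha,\bar\alpha$.
- For each $i$, take $b$ naming a clause whose $i$th variable is named by $a$. Five more links lead from $\bar A_a$ to $B_{b,i}$, through the directions $o_1$ and $\beta_i$. The line $B_{b,i}$ has the direction of the address $a$.
- For such a $b$, the line $A_a$ is linked to an edge of direction $o_2$.

This proves the claim. A line of direction $j$ has $\delta_j=0$, so $\delta_j(A_a)\le10\eta$ for all $j$. Telescoping the product $\Pi=\prod_j\Pi_j$ gives $\|O_{A_a}-\Pi O_{A_a}\|_x\le\sum_j\delta_j(A_a)\le100\eta$. ■

We now move from a single fiber to the whole hypercube. The $L^2$ norm on $\mathcal V$ is unchanged by this move. However, Lemma 9 will control $p^2-p$ only in $L^1$, so we need the following inequality. It is proved in Appendix C.

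**Lemma 10** *If $g$ has degree at most $20D$, then $\mathrm E|g|\le2^{3k+1}\,\mathrm E_x|g|$ for every $x\in\Gamma$.*

**Lemma 11** *For every non-blank $a$, the polynomial $p=p_{A_a}$ satisfies $\mathrm E|p^2-p|\le2^{10-7k}$.*

**Proof:** Fix $x\in A_a$ and write $O=O_{A_a}$. The functions $0\le O\le\nu$ take integer values, so

$$0\le O^2-O\le\nu^2-\nu\le2(\nu-1)^2.$$

By (3), we also have $\|p\|_x\le\|O\|_x\le\|\nu\|_x\le2$. Now write

$$p^2-p=(p-O)(p+O-1)+(O^2-O).$$

The Cauchy–Schwarz inequality, Lemma 9 and (3) give $\mathrm E_x|p^2-p|\le500\eta+2\eta^2\le2^9\eta$. The degree of $p^2-p$ is at most $20D$, so Lemma 10 completes the proof. ■

**Construction of the assignment.** For $x\in X$, let $r_x=\sum_{\ell\ni x}p_\ell-1\in\mathcal V$. On $\Omega_x$ this polynomial equals $\Pi(\nu-1)$. Hence $\|r_x\|=\|r_x\|_x\le\eta$.

Consider a star with port set $Q$, and let $\ell_q$ be the address line through its port $q$. Add $r_x$ over the ports and the hub, and subtract $r_x$ over the midpoints. The polynomials of the edges cancel, and we obtain

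$$\Big\|\sum_{q\in Q}p_{\ell_q}-1\Big\|\le(2|Q|+1)\eta. \tag{4}$$

For each variable $v$ of $\Phi$, fix one address $a$ naming it and put $p_v=p_{A_a}$. Let $b$ name the clause $(v_1,v_2,v_3)$. Apply (4) to the two-port stars of cases 2 and 5 and subtract. This gives $\|p_{v_i}-p_{B_{b,i}}\|\le10\eta$. Applying (4) to the star of case 3 then gives

$$\|p_{v_1}+p_{v_2}+p_{v_3}-1\|\le37\eta. \tag{5}$$

Choose $z$ uniformly from $\{0,1\}^{10m}$, and consider the conditions

- $|p_v(z)^2-p_v(z)|<1/8$ for every variable $v$;
- $|p_{v_1}(z)+p_{v_2}(z)+p_{v_3}(z)-1|<1/4$ for every clause $(v_1,v_2,v_3)$.

By Lemma 11, (5) and Markov's inequality, the probability that some condition fails is at most

$$2^k\cdot8\cdot2^{10-7k}+2^k\cdot16\,(37\eta)^2<1.$$

Fix a point $z$ at which all the conditions hold. Each $p_v(z)$ is at distance less than $1/4$ from 0 or from 1, and we assign that value to $v$. In every clause, the sum of the three assigned values is an integer at distance less than 1 from 1. So the assignment satisfies $\Phi$. This proves Proposition 7 and Theorem 4. ■

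## 5 Conclusion

The value of the exponent remains open. Is the factor $N^{1-\varepsilon}$ hard for every $\varepsilon>0$? Our analysis needs terms that keep nearly all of a block free, and it says nothing about terms that keep only a small fraction free.

We also do not know what happens when $f$ has a small disjoint DNF and the algorithm may use a larger constant overlap. The proof of Lemma 9 relies on equalities that are lost in that setting.

## A Hardness of Minimizing DNF Formulas of Overlap $t$

This appendix proves Theorem 5. Let $f$ be the function of Section 4.

### A.1 Construction

Let $J_0,J_1$ be disjoint index sets of size $t-1$, and let $\Sigma=(\mathbb F_2^2)^{J_0\cup J_1}$. For each index $j$, let $\Sigma_j=\{s\in\Sigma:s_j=0\}$. Put $R=16m/|\Sigma|$, which is an integer at most $m$. Let $\sigma:\mathbb F_2^{16m}\to\Sigma$ be a linear map whose matrix has every element of $\Sigma$ as a column exactly $R$ times.

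The variables of $F$ are $z\in\{0,1\}^{10m}$, $w\in\{0,1\}^{3m-R}$ and $u\in\{0,1\}^{16m}$. Write $c(z)$ for the parity of $z$. We set $F(z,w,u)=1$ if and only if $f(z)=1$ and at least one of the following holds:

- $\sigma(u)=0$;
- $w$ has odd parity, and $\sigma(u)\in\Sigma_j$ for some $j\in J_{c(z)}$.

### A.2 YES Case

We use two kinds of terms.

For each part $P$ of the partition in Theorem 4, split the set $P\times\{0,1\}^{3m-R}\times\ker\sigma$ into subcubes. Each subcube leaves free the $m$ free variables of $P$, all of $w$, and the $R$ variables of $u$ whose column is zero.

For each $z\in f^{-1}(1)$, odd $w$ and $j\in J_{c(z)}$, split the set $\{z\}\times\{w\}\times\sigma^{-1}(\Sigma_j)$ into subcubes. Each subcube leaves free the $4m$ variables of $u$ whose column lies in $\Sigma_j$.

These terms form a DNF for $F$. A point lies in at most one term of the first kind and at most $t-1$ of the second. All terms have dimension $4m$, so there are at most $t\,2^{d-4m}$ of them.

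### A.3 NO Case

**Lemma 12** *Let $c\in\{0,1\}$. An affine subspace $L\subseteq\bigcup_{j\in J_c}\Sigma_j$ of codimension at most 2 in $\Sigma$ equals $\Sigma_j$ for some $j\in J_c$.*

**Proof:** Choose $s\in\Sigma$ with independent components. Let $s_j$ be uniform on $\mathbb F_2^2\setminus\{0\}$ for $j\in J_c$, and uniform on $\mathbb F_2^2$ otherwise. Then $\Pr[s\in L]=0$.

The indicator of $L$ is a positive multiple of 1 plus a signed sum of at most three nontrivial characters. The mean of such a character has absolute value at most $1/3$. Equality requires that it depend on a single component $j\in J_c$. So there must be three characters, each of this form. Each is the product of the other two, so they depend on the same component. Thus $L=\{s:s_j=v\}$ for some $v$, and $\Pr[s\in L]=0$ forces $v=0$. ■

Suppose that $F$ has a DNF of overlap $t$ with at most $2^k\cdot t\,2^{d-4m}$ terms. We show that $\Phi$ is satisfiable. Call a term *large* if its dimension is at least $4m-D$. The other terms together cover $V\le t\,2^{d+k-D}$ points.

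Let $P\times W\times U$ be a large term. Then $P$ is an implicant of $f$, so $\dim P\le m$. There are two cases.

*Case 1: $\sigma(U)=\{0\}$.* Then $\dim U\le R$. Hence $\dim P\ge m-D$ and $\dim W>0$. We call such a term *central*.

*Case 2: $\sigma(U)\ne\{0\}$.* Then every point of $W$ is odd, so $W$ is a single point. Hence $\dim U\ge3m-D>2m$. The columns of the free variables of $U$ take more than $2m/R=|\Sigma|/8$ distinct values, so the affine subspace $\sigma(U)$ has codimension at most 2. By Lemma 12, $\sigma(U)=\Sigma_j$ for an index $j$ that belongs to $J_{c(z)}$ for every $z\in P$. We say that the term has *type $j$*.

Let $Z_0$ and $Z_1$ be the sets of points with $f(z)=1$, $\sigma(u)=0$, and $w$ even or odd respectively. They have the same size $M$, and $M\ge2^{d-8}/|\Sigma|$ by (2). We first show that the terms of Case 2 use almost $t-1$ units of overlap on $Z_1$.

For $c\in\{0,1\}$ and $s\in\Sigma$, define

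$$K(c,s)=\{(z,w,u):f(z)=1,\ c(z)=c,\ w\text{ odd},\ \sigma(u)=s\}.$$

The size of this set does not depend on $s$, and $Z_1=K(0,0)\cup K(1,0)$.

For $j\in J_c$, choose $s^j\in\Sigma$ whose only zero component is the $j$th. Then $K(c,s^j)\subseteq F^{-1}(1)$, and the only large terms that meet this set have type $j$. Since $\sigma$ is linear, a term of type $j$ has equally many points in $K(c,s^j)$ and in $K(c,0)$. The sets $K(c,s^j)$ are disjoint, and large terms miss at most $V$ of their points in total. Summing over $j$, the terms of Case 2 contain at least $(t-1)M-V$ points of $Z_1$, counted with multiplicity.

The overlap is $t$, so the central terms contain at most $M+V$ points of $Z_1$, counted with multiplicity. The same bound holds for $Z_0$, since every central term has $\dim W>0$.

Let $\nu$ count the central terms through a point. No term of Case 2 meets $Z_0$. So, for a uniform point of $Z_0$,

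$$\mathrm E[\nu-1]\le V/M\qquad\text{and}\qquad\Pr[\nu=0]\le V/M.$$

Therefore $\mathrm E|\nu-1|=\mathrm E[\nu-1]+2\Pr[\nu=0]\le3V/M$. Since $|\nu-1|\le t$, for large $k$ we get

$$\mathrm E\big[(\nu-1)^2\big]\le\frac{3tV}{M}\le3t^2\,|\Sigma|\,2^{8+k-D}\le2^{2k-D}.$$

By averaging, this bound holds over $z\in f^{-1}(1)$ for some fixed even $w$ and some fixed $u\in\ker\sigma$. Take the factors $P$ of the central terms with $w\in W$ and $u\in U$. They satisfy the hypothesis of Proposition 7, so $\Phi$ is satisfiable. ■

## B Proofs of Theorems 2 and 3

**Proof of Theorem 2.** For $w\in\{0,1\}^m$, let $G(z,w)=1$ if $f(z)=1$ and $w$ has even parity. The function $G$ has $d=11m$ variables.

In the YES case, take the subcubes $P\times\{w\}$ for all $w$ and all parts $P$ of the partition in Theorem 4. Add the subcubes $\{z\}\times\{0,1\}^m$ for all $z$ with $f(z)=0$. This is a subcube partition for $G$ with $2^{10m}$ parts and width $10m$.

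In the NO case, note that every implicant of $G$ fixes all of $w$. So a disjoint DNF for $G$ has at least $2^{m-1}\mathrm{dnf}_1(f)>2^{10m+k-1}$ terms. A family of disjoint subcubes of width $r$ has at most $2^r$ members, so this DNF has width greater than $10m+k-1$. Every subcube partition for $G$ contains a disjoint DNF for $G$, and so obeys both bounds.

The resulting gaps are $2^{k-1}\ge2^{\gamma d}$ for the size and $1+(k-1)/(10m)\ge1+\gamma$ for the width. ■

**Proof of Theorem 3.** Fix an unsatisfiable $\Phi$ and let $k$ grow. Give weight 1 to the lines $A_a$ and $B_{b,i}$, and weight 2 to the lines $\bar A_a$. In every star, the weights of the address lines through the ports sum to 3.

Suppose the address line through a port has weight $\omega$. Give weight $3-\omega$ to the edge from that port to its midpoint, and weight $\omega$ to the edge from the midpoint to the hub. The lines through any point of $X$ now have total weight 3.

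Taking preimages under $h$ writes $3f$ as a sum of subcubes of dimension $m$, and there are at most $3\cdot2^{9m}$ of them. On the other hand, $\mathrm{dnf}_1(f)>2^{9m+k}$ by Theorem 4. Since $d=10m$, the theorem follows. ■

## C Proof of Lemma 10

A small amount of noise makes a fiber look like the whole hypercube. We apply this noise and then remove it by extrapolation. Inverting the noise operator on low degree polynomials through Chebyshev's inequality is a known device; see [EI20].

Let $n=20D=500k$ and $A=\mathrm E_x|g|$. For $|S|\le n$, the product $g\chi_S$ has degree at most $2n<m/4$. By $(\ast)$,

$$|\hat g(S)|=\big|\mathrm E_x[g\chi_S]\big|\le A.$$

Let $\mu=|\Gamma|\cdot\mathbf 1_{\Omega_x}$ be the density of the fiber. Its Fourier expansion is 1 plus a signed sum of $|\Gamma|-1$ characters, each of degree at least $m/4$. Therefore $(\mu-1)g$ is a sum of at most $2^{3k}(10em/n)^n$ multiples of characters. Each of them has degree at least $m/4-n$ and a coefficient of absolute value at most $A$.

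Let $T_\tau$ be the noise operator, given by $T_\tau\chi_S=\tau^{|S|}\chi_S$. For $|\tau|\le1$ it is an averaging operator, and hence a contraction in $L^1$. For $|\tau|\le\rho$, we obtain

$$\begin{aligned}\mathrm E|T_\tau g|&\le\mathrm E|T_\tau(\mu g)|+\mathrm E\big|T_\tau\big((\mu-1)g\big)\big|\\&\le A+A\cdot2^{3k}(10em/n)^n\rho^{m/4-n}\\&=A+A\big(8\,(e\Lambda/50)^{500}\rho^{\Lambda/4-500}\big)^k\\&\le2A,\end{aligned}$$

where the last step uses (1).

The function $\varphi(\tau)=\mathrm E[\mathrm{sgn}(g)\,T_\tau g]$ is a polynomial in $\tau$ of degree at most $n$. It is bounded in absolute value by $2A$ on $[-\rho,\rho]$, and $\varphi(1)=\mathrm E|g|$. Chebyshev's extremal inequality with $\theta=1/250$ gives

$$\mathrm E|g|\le2A\cosh(2k)\le2^{3k+1}A.\qquad ■$$
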